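# Statistical Inference for Cell Type Deconvolution under Hidden Multiplicative Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bulk gene expression is rescaled by batch effects, RNA degradation and other unrecorded influences that vary between samples and may track cell type composition. We study deconvolution when the logarithm of this scaling contains $r$ hidden factors that act alike on all cell types. The factors may depend arbitrarily on the expression profiles and on the proportions. No control genes, sparse effects or batch labels are assumed.

We consider a fixed number $K$ of cell types, $G$ genes, $N$ bulk samples and two reference individuals from the same population. We assume Poisson sampling at logarithmic depth, sparse residual dependence, a gene panel whose profiles fill an open set, and independent interior compositions with bounded densities. In this setting we determine the minimax mean error up to constant factors and a constant in the exponent. In particular, for $r\ge1$, uniformly consistent deconvolution is possible if and only if $r=o(N)$ and $r=o\{(\log G)^{K-1}\}$. For fixed $r$ and large $N$, all but a small fraction of individuals are recovered at rate $G^{-1/2}$, however strong or weak the factors are. We also give conditions for valid comparisons across individuals and, for regular factors and a known gene dependency graph, confidence intervals for individual proportions.

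## 1. Introduction

Measurements made on different platforms or on different days rarely share a scale. A discrepancy that is common to all samples can be treated as one set of nuisance parameters. A discrepancy that changes between samples for unrecorded reasons is a confounder.

This distinction is central to cell type deconvolution. There the mean count of gene $g$ in bulk sample $i$ is

$$
\theta_{ig}=\lambda_{ig}\,x_{ig}^\top p_i, \tag{1}
$$

where $p_i$ holds the proportions of $K$ cell types, $x_{ig}\in\mathbb R^K$ holds their expression levels, and $\lambda_{ig}$ is a scaling. The aim is to recover $p_i$ using single-cell data from other individuals.

Xie, Gui and Wang (2022) study the case $\lambda_{ig}=\gamma_i\alpha_g$. They characterize identifiability for arbitrary $\alpha_g$, and their method MEAD gives confidence intervals when the cross-platform ratios behave as independent noise. Their identification argument needs every sample to share the same $\alpha_g$. A shared scaling also underlies the platform correction of Cable et al. (2022) and the theory of blind gain calibration (Li, Lee and Bresler, 2015). Other approaches treat the signature matrix as known (Cai et al., 2022) or use matched benchmark samples (Guo et al., 2025).

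Real cohorts differ in batch, tissue quality and many other respects. The standard description of such variation (Leek and Storey, 2007; Risso et al., 2014) is

$$
\log\lambda_{ig}=\log\gamma_i+\log\alpha_g+w_g^\top v_i+\varepsilon_{ig},\qquad w_g,v_i\in\mathbb R^r, \tag{2}
$$

with unknown loadings $w_g$ and unknown scores $v_i$. We ask whether a change in composition can be distinguished from such factors. Three difficulties stand in the way.

First, the loadings may imitate cell type signatures, and the scores may be functions of the proportions. In differential expression analysis this ambiguity is resolved by assuming negative controls or sparse effects (Wang et al., 2017; Du, Wasserman and Roeder, 2023). A change in composition, however, moves most genes.

Second, mixing is linear on the count scale, whereas the factors are linear on the log scale. With few reference individuals, taking logarithms of an estimated signature creates a bias that does not vanish as $G$ grows.

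Third, the factors may be too weak to estimate and still strong enough to cause bias.

Our main result is that composition can nevertheless be recovered, up to a sharp limit on $r$. Under Assumptions 1–5 below, with $K$ fixed and $1\le r\le N$, the minimax mean error $\mathcal R$ satisfies

$$
c\Big(G^{-C/r^{1/(K-1)}}+\frac rN\Big)\le \mathcal R\le C\Big(G^{-c/r^{1/(K-1)}}+\frac rN\Big), \tag{3}
$$

with constants free of $G$, $N$ and $r$. The assumptions concern the population, the noise, the sequencing depth, the diversity of the genes and the spread of the compositions. None restricts the form of the factors.

The reason is that a mixture has high rank on the log scale. Distinct compositions give linearly independent log profiles, so $r$ factors can exactly imitate a change in composition for only $O(r)$ individuals. We show that the individuals for whom they can do so approximately lie where one polynomial, of degree $O(r^{1/(K-1)})$, is small.

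That a high-rank signal survives low-rank confounding is a principle from panel data analysis (Bai, 2009), where Armstrong, Weidner and Zeleneev (2022) also treat weak factors. Those papers estimate a common coefficient on observed regressors. Here each individual has its own nonlinear parameter and the regression function is unknown. Fitting a linear mixture on the log scale, without hidden factors, appears in Hunt and Gagnon-Bartsch (2021) and Singh and Hoff (2026). We know of no earlier identifiability result or rate for model (1)–(2) with unrestricted factors and $r\ge1$.

## 2. Model Setup and Identification

Let $d=K-1\ge1$, fix $b>1$, and put $Q=[1/b,b]^d$. We describe a composition by its ratios to the last cell type:

$$
p_i=p(q_i),\qquad q_i\in Q,\qquad p(q)=\frac{(q,1)}{1+\mathbf 1^\top q}.
$$

Given the expression levels and scalings, the counts are independent, with

$$
\begin{aligned}
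&\text{Target data:} && y_{ig}\sim \mathrm{Poisson}(\theta_{ig}), && i=1,\dots,N,\\
&\text{Reference data:} && z_{jgk}\sim \mathrm{Poisson}(n_{jk}\lambda^{\mathrm r}_{jg}x^{\mathrm r}_{jgk}), && j=1,2.
\end{aligned}
$$

Here $\theta_{ig}$ follows (1)–(2), and $z_{jgk}$ is the total count over the known number $n_{jk}$ of cells of type $k$. The reference scalings $\lambda^{\mathrm r}_{jg}>0$ are arbitrary unknown constants. Let $W$ and $V$ have rows $w_g$ and $v_i$, and let $n_j=\min_k n_{jk}$.

**Assumption 1 (Common population).** The expression matrices $(x_{ig})_g$ and $(x^{\mathrm r}_{jg})_g$ all have the law of one random matrix $(x_g)_g$ with non-negative, nonzero rows, and $\mathbb E\varepsilon_{ig}=0$. The target data and the two reference data sets are mutually independent.

**Assumption 2 (Residual noise).** The gene-level vectors $(y_{1g},\dots,y_{Ng},z_{1g},z_{2g})$ have a dependency graph of maximum degree at most $C_0$. That is, disjoint sets of genes joined by no edge are independent. Also, $\mathbb E|\log\theta_{ig}-\mathbb E\log\theta_{ig}|^4\le C_0$.

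**Assumption 3 (Depth).** Let $E_1(\theta)=\int_\theta^\infty e^{-u}\,du/u$. For all $i$, $j$ and $q\in Q$, the averages

$$
\frac1G\sum_g\mathbb E\,E_1(\theta_{ig})\quad\text{and}\quad\frac1G\sum_g\mathbb E\,E_1\{n_j\lambda^{\mathrm r}_{jg}\,p(q)^\top x^{\mathrm r}_{jg}\}
$$

are at most $\delta_G$, where $\delta_G\le C_0G^{-1/2}$.

Since $E_1(\theta)\le e^{-\theta}/\theta$, this holds with $\delta_G=o(G^{-1/2})$ when all these means exceed $\frac12\log G$. For $G=20{,}000$ that is five reads.

The next assumption concerns the normalized profiles $\tilde x_g=x_g/\mathbf 1^\top x_g$. We write $\circ$ for the entrywise product.

**Assumption 4 (Diverse genes).** There are a nondegenerate closed box $B\subset(0,\infty)^d$, a number $\kappa\ge d$ and a random vector $\zeta\in[1/C_0,C_0]^d$ with the following property. For every $\mu\in B$ and $\rho\in[G^{-1/\kappa},1]$, there is a set $J$ of at least $\rho^\kappa G/C_0$ genes such that the average over $g\in J$ of the laws of $\tilde x_g$ is within $1$-Wasserstein distance $C_0\rho$ of the law of $p(\mu\circ\zeta)$.

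For example, suppose that a fixed fraction of the genes have expression ratios $\mu_g\circ\zeta_g$ between cell types, where the biological variation $\zeta_g$ has the law of $\zeta$. Assumption 4 holds if these $\mu_g$ form a regular grid in $B$. For $\kappa>d$ it also holds with probability tending to one if they are sampled from a density bounded below on $B$. The box may be small, and the other genes are unrestricted.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K,b,C_0,B,\kappa$.

### 2.1 Identifiability with hidden factors

Define $h(q)=(h_1(q),\dots,h_G(q))$ by

$$
h_g(q)=\mathbb E\log\frac{x_g^\top p(q)}{x_g^\top p(\mathbf 1)}.
$$

With $a_g=\log\alpha_g+\mathbb E\log\{x_g^\top p(\mathbf 1)\}$, the model gives

$$
\mathbb E\log\theta_{ig}=\log\gamma_i+a_g+w_g^\top v_i+h_g(q_i). \tag{4}
$$

Call two parameter values *equivalent* if both satisfy Assumptions 1–2 with $r$ factors and they give the same law for the data. We call $p_i$ identifiable if all equivalent values agree on it.

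**Theorem 1.** *Fix $r\ge0$ and $N\ge4r+3$ distinct points $q_1,\dots,q_N\in Q$. Under Assumptions 1, 2 and 4, the following hold for all sufficiently large $G$.*

*(a) For any $W$ and $V$, an equivalent parameter value changes the proportions of at most $4r$ individuals. The number $4r$ cannot be lowered.*

*(b) Suppose that $(\mathbf 1,W)$ has rank $r+1$ and that the vectors $(1,v_i)$ span $\mathbb R^{r+1}$ after any $4r$ of them are removed. Then $p_i$ is identifiable unless $h(q_i)-h(q)\in\operatorname{col}(\mathbf 1,W)$ for some $q\ne q_i$. This exception applies to at most $2r$ individuals.*

**Example (marker genes).** Suppose that each gene is expressed in a single cell type, so that Assumption 4 fails. Let $w_g$ indicate the markers of type 1. Any change in the first coordinate of $q_i$ can be offset by changing $v_i$ and $\gamma_i$. One factor therefore conceals the abundance of type 1 in every individual.

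## 3. Model Estimation

### 3.1 Summaries on the log scale

Let $H(y)=\sum_{l=1}^y1/l$ and $\ell_{ig}=H(y_{ig})$. Harmonic numbers estimate the logarithm of a Poisson mean, up to an additive constant, with exponentially small bias. This device is familiar from entropy estimation (Grassberger, 2003).

For the reference data define

$$
L_{jg}(q)=\int_0^1\Big[1-\prod_{k=1}^K\Big\{1-u\,\frac{n_j}{n_{jk}}\,p_k(q)\Big\}^{z_{jgk}}\Big]\frac{du}{u},\qquad \hat h_{jg}(q)=L_{jg}(q)-L_{jg}(\mathbf 1).
$$

Here $L_{jg}(q)$ is the expected harmonic number of a pseudo-bulk count obtained by thinning the reads of individual $j$ to composition $p(q)$. By Assumption 1, a single reference individual gives a nearly unbiased estimate $\hat h_j(q)$ of $h(q)$. No mean signature matrix is estimated.

### 3.2 Estimation of the proportions

We use the first reference individual as an instrument. Let $\langle\cdot,\cdot\rangle_G$ be the empirical covariance over genes, with divisor $G$. Let $\mathbb H=L^2(Q)$, with norm $\|\cdot\|$. Define linear maps $T,T_0:\mathbb R^G\to\mathbb H$ by

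$$
(Tx)(q)=\langle \hat h_1(q),x\rangle_G,\qquad (T_0x)(q)=\langle h(q),x\rangle_G,
$$

and put

$$
Y_i=T\ell_i,\qquad \hat\Psi(q)=T\hat h_2(q),\qquad \Psi(q)=T_0h(q).
$$

The map $T$ removes $\gamma_i$ and averages out the noise. It sends the vectors $a+Wv_i$ into an affine subspace of dimension at most $r$, whatever their size. We therefore take $(\hat q_1,\dots,\hat q_N,\hat{\mathcal A})$ to minimize

$$
\frac1N\sum_{i=1}^N\operatorname{dist}\{Y_i-\hat\Psi(q_i),\mathcal A\}^2 \tag{5}
$$

over $q_i\in Q$ and affine subspaces $\mathcal A\subset\mathbb H$ of dimension at most $r$. We set $\hat p_i=p(\hat q_i)$.

The minimum over $\mathcal A$ is a sum of trailing eigenvalues of a centered Gram matrix. It is continuous on $Q^N$, so a minimizer exists.

## 4. Statistical Inference for Individual Proportions

### 4.1 Consistency and the number of hidden factors

**Assumption 5 (Spread of compositions).** The $q_i$ are independent, with densities bounded by $C_0$. The scaling parameters, including $W$ and $V$, may depend on $q_1,\dots,q_N$ in any way. Assumptions 1–4 hold conditionally on all these quantities.

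For an estimator $\check p=(\check p_1,\dots,\check p_N)$, write

$$
\operatorname{Miss}(\check p,t)=\frac1N\sum_i\mathbb P\Big(|\check p_i-p_i|>\frac t{\sqrt G}\Big),\qquad \operatorname{Err}(\check p)=\frac1N\sum_i\mathbb E|\check p_i-p_i|,
$$

where $|\cdot|$ is the Euclidean norm.

**Theorem 2.** *Under Assumptions 1–5, for all $G$, $N$, $r\ge0$ and $t\ge1$,*

$$
\operatorname{Miss}(\hat p,t)\le C\Big(t^{-c/(r+1)^{1/d}}+\frac{r+1}N\Big),\qquad
\operatorname{Err}(\hat p)\le C\Big(G^{-c/(r+1)^{1/d}}+\frac{r+1}N\Big).
$$

For fixed $r$ and any $\epsilon>0$, the error is thus $O(G^{-1/2})$ outside an expected fraction $\epsilon+O(1/N)$ of the cohort. The theorem has no condition on the strength of the factors, and $r$ need only be an upper bound on their number.

Both terms in each bound are unavoidable, even with a perfect reference.

**Theorem 3.** *Let $1\le r\le N$. Suppose that the expression matrix is non-random and known, and that $\gamma_i$ and $\alpha_g$ are known constants. Let the $\varepsilon_{ig}$ be independent $N(0,1)$ variables and the $q_i$ be independent and uniform on $Q$. Then every estimator $\check p$ satisfies*

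$$
\sup\operatorname{Miss}(\check p,t)\ge c\Big(t^{-2d/r^{1/d}}+\frac rN\Big)\quad(1\le t\le cG^{1/4}),
$$

$$
\sup\operatorname{Err}(\check p)\ge c\Big(G^{-K/r^{1/d}}+\frac rN\Big).
$$

*The suprema are over choices of $(W,V)$, as functions of $q_1,\dots,q_N$, with $\max_{i,g}|w_g^\top v_i|\le C$.*

With grid profiles and large depth, the models in Theorem 3 satisfy Assumptions 1–5 once $C_0$ is large enough. Combining the two theorems gives the threshold.

**Corollary 1.** *Let $\mathcal R$ be the minimax value of $\operatorname{Err}$ over the models satisfying Assumptions 1–5, with $K,b,B,\kappa$ fixed and $C_0$ fixed and sufficiently large. Then (3) holds for $1\le r\le N$. Along any such sequence of $(G,N,r)$,*

$$
\mathcal R\to0\quad\text{if and only if}\quad \frac rN\to0\ \text{ and }\ \frac{r}{(\log G)^{K-1}}\to0.
$$

### 4.2 Asymptotic normality

A normal limit for every individual requires excluding the exceptions in Theorem 1. Put $A=T_0W$ and $\tilde v_i=(1,v_i)$.

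**Assumption 6 (Regular factors).** The number $r$ is fixed, and for some fixed $c_1>0$:

- (a) $|w_g|,|v_i|\le1/c_1$, and $\|Av\|\ge c_1|v|$ for all $v\in\mathbb R^r$.
- (b) After removing any set of at most $\max(4r+2,c_1N)$ individuals, there remain $r+1$ whose vectors $\tilde v_i$ form a matrix with least singular value at least $c_1$.
- (c) $\operatorname{dist}\{\Psi(q_i)-\Psi(q),\operatorname{col}A\}\ge c_1|q_i-q|$ for all $i$ and all $q\in Q$.

For a fixed cohort of distinct compositions, large $G$ and small $c_1$, part (c) holds automatically for all but $2r$ individuals (Lemma S4).

Let $\hat u_i$ be the projection of $Y_i-\hat\Psi(\hat q_i)$ on $\hat{\mathcal A}$, and write $\hat u_i=\hat u_0+\hat A\hat v_i$ in any affine coordinates. Let $\hat\Pi$ project onto $(\operatorname{col}\hat A)^\perp$. Let $\hat R$ be the $N\times N$ residual projection for regression on $(1,\hat v_i)$. Put $\hat J_i=\nabla\hat\Psi(\hat q_i)$, with adjoint $\hat J_i^*$. Finally, let $\hat e_l$ be $\ell_l-\hat h_2(\hat q_l)$ centered over genes, and let $\bar h_1=G^{-1}\sum_g\hat h_{1g}$. Define

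$$
\hat\Omega=\big(\hat R_{il}\hat J_i^*\hat\Pi\hat J_l\big)_{i,l},\qquad
\hat\phi_g=\Big(\hat J_i^*\hat\Pi(\hat h_{1g}-\bar h_1)\sum_l\hat R_{il}\hat e_{lg}\Big)_i,\qquad
\hat\Sigma=\frac1G\sum_{g\sim g'}\hat\phi_g\hat\phi_{g'}^\top,
$$

where $g\sim g'$ means that the genes are equal or adjacent in the dependency graph.

The population versions $\Pi,R,J_i,\Omega$ use $A$, $v_i$ and $\nabla\Psi(q_i)$. The population score $\phi_g$ also replaces $\bar h_1$ by its expectation, and replaces $\hat e_l$ by $e_l$, which is $\ell_l-\hat h_2(q_l)$ minus its expectation.

**Theorem 4.** *Let $N$ be fixed and let $q_1,\dots,q_N$ be fixed, distinct, interior points of $Q$. Suppose that Assumptions 1–4 and 6 hold, that $\delta_G=o(G^{-1/2})$, and that the dependency graph is known. Suppose also that the eigenvalues of $\Sigma=G^{-1}\operatorname{Cov}(\sum_g\phi_g)$ are bounded away from zero. Then, as $G\to\infty$,*

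$$
\sqrt G\,\hat\Sigma^{-1/2}\hat\Omega\,(\hat q_i-q_i)_{i\le N}\xrightarrow{d}N(0,I_{Nd}).
$$

*The resulting delta-method interval for each $p_{ik}$ has asymptotically nominal coverage and length $O_p(G^{-1/2})$.*

## 5. Statistical Inference across Multiple Individuals

Let $f_i$ be bounded non-random covariates, such as an intercept and disease status, and suppose that the eigenvalues of $N^{-1}\sum_if_if_i^\top$ are bounded away from zero. Both the law of $p_i$ and the hidden score $v_i$ may depend on $f_i$. Let $\Gamma_N$ and $\hat\Gamma$ be the least squares coefficients from regressing $p_i$ and $\hat p_i$, respectively, on $f_i$.

**Theorem 5.** *Suppose that Assumptions 1–5 hold, that $N\to\infty$, and that either*

*(i) $r=o(\sqrt N)$ and $N=o(G^{2c/(r+1)^{1/d}})$, with $c$ as in Theorem 2, or*

*(ii) Assumption 6 holds with probability tending to one and $N=o(G)$.*

*Then $\sqrt N(\hat\Gamma-\Gamma_N)\xrightarrow{p}0$. The sandwich estimates of the covariances of $\sqrt N\hat\Gamma$ and $\sqrt N\Gamma_N$ differ by $o_p(1)$.*

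Wald intervals that would be valid and nondegenerate with the true proportions therefore remain valid. Case (ii) retains under hidden confounding the condition $N=o(G)$ found by Xie, Gui and Wang (2022). Both cases allow a hidden batch to coincide with disease status.

## 6. Practical Considerations

Not every source of unwanted variation counts towards $r$. The $\varepsilon_{ig}$ may be arbitrarily dependent across individuals. Factors whose loadings are independent, mean-zero noise across genes can therefore be absorbed in $\varepsilon_{ig}$, subject to the moment bound in Assumption 2.

With more than two reference individuals, one can split them into two groups and average $\hat h_j$ within each group. The proofs are unchanged.

Criterion (5) can be decreased by alternating principal component analysis with $N$ separate searches over $Q$. Our results concern a global minimizer, and we do not prove that this iteration finds one. We report no numerical experiments.

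## 7. Discussion

The information that separates composition from hidden scaling lies in genes expressed in several cell types at varying ratios. Selecting only markers discards it.

It matters that the factors are multiplicative and common to the cell types. A factor that multiplies every gene in just one cell type is itself a change in composition, so some such restriction is necessary.

Several questions remain. The constants in the two exponents of (3) do not match, and the one in the upper bound may be small. Our Poisson model is more specific than the mean-zero error model behind MEAD. Assumption 3 excludes very shallow data, and Assumption 4 requires bounded variation in the ratios of the genes to which it refers. Finally, Theorem 4 is not uniform over weak factors.

---

# Supplementary Materials: Proofs

## S1. How many individuals a subspace can conceal

The tools in this section are classical: recovering moments from a Fantappiè-type transform, maximum-volume bases, annihilating polynomials as in Prony's method, and a sample compression count.

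The function $\log\{x^\top p(q)\}$ is smooth on the product of the closed simplex and $Q$. Hence the $h_g$ and their derivatives of each fixed order are uniformly bounded. We also use that a function $f$ on $Q$ with bounded $C^2$ norm satisfies

$$
\operatorname{Lip}(f)\le C\|f\|_\infty^{1/2},\qquad \|f\|_\infty\le C\|f\|^{2/(d+2)}. \tag{S1}
$$

The first bound is Landau's inequality along coordinate lines. The second holds because $|f|\ge\|f\|_\infty/2$ on a set of volume at least $c\|f\|_\infty^d$.

Write $\nu(f)=\int f\,d\nu$. Let $\mathcal N$ be the set of finitely supported signed measures on $Q$ with $|\nu(f)|\le\operatorname{Lip}(f)$ for all $f$. Such measures have total mass zero.

**Lemma S1.** *Under Assumption 4 there is a constant $\omega\in(0,1]$ such that, for all $\nu\in\mathcal N$ and all multi-indices $\beta$,*

$$
|\nu(q^\beta)|\le C^{|\beta|}\big(\|\nu(\Psi)\|+1/G\big)^\omega .
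$$

*Proof.* The case $\beta=0$ is trivial. Let $\psi=\nu(\Psi)$, so that $\psi(q)=\langle h(q),\nu(h)\rangle_G$. Since $|\nu(h_g)|\le C$, the function $\psi$ has bounded $C^2$ norm. By (S1),

$$
\sigma^2:=\langle\nu(h),\nu(h)\rangle_G=\nu(\psi)\le C\|\psi\|^{1/(d+2)}.
$$

For $x$ in the simplex put $\Phi(x)=\int\log\{x^\top p(q)\}\,d\nu(q)$. Then $\nu(h_g)=\mathbb E\Phi(\tilde x_g)$. Also $\operatorname{Lip}(\Phi)\le C$, because the mixed derivatives of the integrand are bounded. Define

$$
F(\mu)=\mathbb E\,\Phi\{p(\mu\circ\zeta)\}-\frac1G\sum_g\nu(h_g)=\int\mathbb E\log\{1+(\mu\circ\zeta)^\top q\}\,d\nu(q)+c_\nu .
$$

The second equality uses $\nu(1)=0$. The number $c_\nu$ is bounded and does not depend on $\mu$.

For $\mu\in B$, Assumption 4 and the Cauchy–Schwarz inequality give

$$
|F(\mu)|\le C\rho+\sigma\sqrt{G/|J|}\le C\rho+C\sigma\rho^{-\kappa/2}.
$$

Take $\rho=\min\{1,\max(\sigma^{2/(\kappa+2)},G^{-1/\kappa})\}$. This yields $\sup_B|F|\le C(\|\psi\|+1/G)^c$.

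We now continue $F$ analytically to the origin. Choose $L\ge1$ with $B\subset(0,L)^d$, and put $\epsilon_0=1/(2dC_0b)$. Let $\mathcal O$ be the complex rectangle $\{-\epsilon_0<\operatorname{Re}z<L,\ |\operatorname{Im}z|<\epsilon_0\}$. For $\mu\in\mathcal O^d$, the real part of $1+(\mu\circ\zeta)^\top q$ is at least $1/2$. So $F$ is holomorphic on $\mathcal O^d$ and bounded there by $C$.

The two-constants theorem (Ransford, 1995) gives the following. If a holomorphic function is bounded by $1$ on $\mathcal O$ and by $\epsilon\le1$ on a fixed nondegenerate closed interval in $\mathcal O$, then it is bounded by $\epsilon^c$ on $\{|z|\le\epsilon_0/2\}$. Applying this to one coordinate at a time gives

$$
|F(\mu)|\le C(\|\psi\|+1/G)^\omega\qquad\text{when }\max_k|\mu_k|\le\epsilon_0/2.
$$

By Cauchy's estimate, the Taylor coefficient of $\mu^\beta$ is at most $C(2/\epsilon_0)^{|\beta|}(\|\psi\|+1/G)^\omega$ in absolute value. This coefficient equals

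$$
(-1)^{|\beta|-1}\frac{(|\beta|-1)!}{\beta!}\,\mathbb E(\zeta^\beta)\,\nu(q^\beta).
$$

The claim follows from $(|\beta|-1)!/\beta!\ge1/|\beta|$ and $\mathbb E\zeta^\beta\ge C_0^{-|\beta|}$. ∎

**Lemma S2.** *Suppose that finitely many vectors $u_i$ in a Hilbert space each lie within $\tau$ of a subspace of dimension at most $s$. Then there are an index set $I$ with $|I|\le s$ and coefficients $|c_{ij}|\le1$ such that $\|u_i-\sum_{j\in I}c_{ij}u_j\|\le(s+1)\tau$ for all $i$.*

*Proof.* Project the vectors on the subspace. Among the projections choose a basis of their span with maximal volume. By Cramer's rule, every projection has coordinates in $[-1,1]$ in this basis. The triangle inequality finishes the proof. ∎

Call a set $E$ of individuals *$(s,\tau)$-masked* if there are a subspace $\mathcal S\subset\mathbb H$ of dimension at most $s$ and points $q_i'\in Q\setminus\{q_i\}$ with

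$$
\operatorname{dist}\{\Psi(q_i)-\Psi(q_i'),\mathcal S\}\le\tau|q_i-q_i'|\qquad(i\in E).
$$

For such a set define $\nu_i\in\mathcal N$ by $\nu_i(f)=\{f(q_i)-f(q_i')\}/|q_i-q_i'|$. Apply Lemma S2 to the vectors $\nu_i(\Psi)$, and then Lemma S1 to $(\nu_i-\sum_jc_{ij}\nu_j)/(s+1)\in\mathcal N$. We obtain $I\subset E$ with $|I|\le s$ and coefficients $|c_{ij}|\le1$ such that, for all $i\in E$ and all $\beta$,

$$
\Big|\nu_i(q^\beta)-\sum_{j\in I}c_{ij}\nu_j(q^\beta)\Big|\le(s+1)C^{|\beta|}(\tau+1/G)^\omega. \tag{S2}
$$

**Lemma S3.** *Under Assumptions 4–5, for $s\ge1$ there is a random variable $n$ that bounds the size of every $(s,\tau)$-masked set and satisfies*

$$
\mathbb En/N\le C(\tau+1/G)^{c/s^{1/d}}+Cs/N .
$$

*Proof.* Put $m=\lfloor(2s)^{1/d}\rfloor$ and $D=(m+1)^d$, so that $2s<D\le2^{d+1}s$. We may assume that $N\ge2D$ and $\tau+1/G\le1$. Let $\varphi(q)\in\mathbb R^D$ list the monomials $q^\beta$ with $\beta\in\{0,\dots,m\}^d$.

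*Step 1: one polynomial is small on a masked set.* Let $E$ be masked, with $I$ as in (S2). Since $2|I|<D$, some unit vector $f$ is orthogonal to $\varphi(q_j)$ and $\varphi(q_j')$ for all $j\in I$. For $i\in E$ consider

$$
P_i(q)=f^\top\varphi(q)\cdot\frac{(q-q_i')^\top(q_i-q_i')}{|q_i-q_i'|}.
$$

Then $\nu_i(P_i)=f^\top\varphi(q_i)$, and $\nu_j(P_i)=0$ for $j\in I$. The polynomial $P_i$ has degree at most $dm+1$, and its absolute coefficients sum to at most $C\sqrt D$. Since $s,D\le C^m$, (S2) gives

$$
|f^\top\varphi(q_i)|\le\tau_1:=C^m(\tau+1/G)^\omega\qquad(i\in E). \tag{S3}
$$

Let $n$ be the largest number of individuals that satisfy (S3) for a common unit vector $f$.

*Step 2: a fixed polynomial is rarely small.* Fix a unit vector $f$. By Parseval's identity, $|f^\top\varphi|$ is at least $1$ somewhere on the complex unit torus. The Bernstein–Walsh inequality bounds a univariate polynomial of degree $m$ on the unit circle by $C^m$ times its maximum on $[1/b,b]$. Applying it in each coordinate gives $\sup_Q|f^\top\varphi|\ge C^{-m}$.

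Brudnyi and Ganzburg (1973) show that

$$
\sup_Q|P|\le\Big(\frac{4d\operatorname{vol}Q}{\operatorname{vol}S}\Big)^{\deg P}\sup_S|P|
$$

for every real polynomial $P$ and measurable $S\subset Q$. Since $q_i$ has bounded density,

$$
\mathbb P\{|f^\top\varphi(q_i)|\le D\tau_1\}\le\epsilon:=\min\{1,C(\tau+1/G)^{\omega/(dm)}\}.
$$

*Step 3: uniformity over polynomials.* Fix $2D$ individuals and suppose that they satisfy (S3) for a common $f$. Apply Lemma S2 to their vectors $\varphi(q_i)$ and the subspace $f^\perp$. It gives a subset $I'$ of at most $D-1$ of them such that all $2D$ vectors lie within $D\tau_1$ of $\operatorname{span}\{\varphi(q_j):j\in I'\}$.

For each possible $I'$, choose a unit vector orthogonal to this span as a function of $(q_j)_{j\in I'}$ alone. At least $D$ individuals remain, and they are independent of this vector and of each other. There are at most $4^D$ choices of $I'$. By Step 2, the event in question has probability at most $(4\epsilon)^D$.

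Averaging over all sets of $2D$ individuals,

$$
\mathbb E\Big\{\frac{(n-2D)_+}N\Big\}^{2D}\le\mathbb E\,\frac{\binom n{2D}}{\binom N{2D}}\le(4\epsilon)^D.
$$

By Jensen's inequality, $\mathbb En/N\le2D/N+2\sqrt\epsilon$. Finally, $m\le2s^{1/d}$. ∎

**Lemma S4.** *Fix distinct points $q_1,\dots,q_N$ and $s\ge0$. Under Assumption 4 there is $\tau_0>0$, depending also on these points and on $s$, such that for all large $G$ every $(s,\tau_0)$-masked set has at most $2s$ elements.*

*Proof.* Otherwise there are masked sets $E$ of size $2s+1$ along a sequence with $\tau\to0$ and $G\to\infty$. Pass to a subsequence on which $E$ and $I$ are constant and on which $c_{ij}$, $q_i'$ and the direction of $q_i-q_i'$ converge.

As a functional on polynomials, each $\nu_i$ then has a limit. The limit is either a unit directional derivative at $q_i$, or a nonzero multiple of the difference between evaluations at $q_i$ and at another point. By (S2), these limits span a space of dimension at most $s$.

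Evaluations at distinct points, together with one directional derivative at each point, are linearly independent on polynomials. View each difference as an edge directed out of $q_i$. Every vertex has at most one outgoing edge, so each component contains at most one cycle. A cycle has at least two edges. Deleting one edge per cycle therefore leaves a forest with at least half of the edges.

The edges of this forest and the derivatives are linearly independent. The span thus has dimension at least $|E|/2>s$, a contradiction. ∎

## S2. Proof of Theorem 1

The law of a Poisson mixture determines its mixing law. Equivalent parameter values therefore share the laws of $\theta_{ig}$ and $\tilde x_g$, and hence share $h$. Marking the second value by primes, (4) gives

$$
h(q_i)-h(q_i')\equiv a'-a+W'v_i'-Wv_i\pmod{\mathbf 1}. \tag{S4}
$$

Apply $T_0$. The set $E=\{i:q_i'\ne q_i\}$ is $(2r+1,0)$-masked, so $|E|\le4r+2<N$ by Lemma S4. An individual outside $E$ shows that $a'-a\in\operatorname{col}(\mathbf 1,W,W')$. So $E$ is in fact $(2r,0)$-masked, and $|E|\le4r$.

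For sharpness, take a non-random expression matrix and let $q'$ exchange $q_{2l-1}$ and $q_{2l}$ for $l\le2r$. Use the first $r$ vectors $h(q_{2l})-h(q_{2l-1})$ as the columns of $W$, and the last $r$ as the columns of $W'$. Every $h(q_i)-h(q_i')$ can then be written as $W'v_i'-Wv_i$. The two parameter values give the same $\theta_{ig}$. This proves (a).

For (b), work modulo $\mathbf 1$. For $i\notin E$ we have $a+Wv_i=a'+W'v_i'$. These points affinely span $a+\operatorname{col}W$, which has dimension $r$. Hence $a'+\operatorname{col}W'=a+\operatorname{col}W$, and the right side of (S4) lies in $\operatorname{col}(\mathbf 1,W)$. The exceptional individuals form an $(r,0)$-masked set, so there are at most $2r$ of them. ∎

## S3. Proof of Theorem 2

Put $u_i=T(a+Wv_i)$ and $\xi_i=Y_i-u_i-\Psi(q_i)$.

**Lemma S5.** *Under Assumptions 1–3:*

*(a) The $\hat h_{jg}$ and their derivatives of each fixed order are bounded by constants, and $\mathbb E|\ell_{ig}-\mathbb E\ell_{ig}|^4\le C$.*

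*(b) $\mathbb E\|(T-T_0)x\|^2\le C\|x\|_\infty^2/G$ for non-random $x\in\mathbb R^G$.*

*(c) $\mathbb E\|\xi_i\|^2\le C/G$ and $\mathbb E\sup_q\|\hat\Psi(q)-\Psi(q)\|^2\le C/G$.*

*Proof.* (a) The coordinates of $p(q)$ lie in $[c,1-c]$. Put $Z=\sum_kz_{jgk}n_j/n_{jk}$. A derivative of order $l\ge1$ in $p$ of the product defining $L_{jg}$ is at most $(uZ/c)^le^{-cuZ}$ in absolute value. Its integral against $du/u$ is at most $(l-1)!\,c^{-2l}$. The chain rule and $\hat h_{jg}(\mathbf 1)=0$ give the first claim.

For $y\sim\mathrm{Poisson}(\theta)$, the ratio $(1+y)/(1+\theta)$ has mean $1$, and its reciprocal has mean at most $2$. Its logarithm therefore has bounded fourth moment. Also $|H(y)-\log(1+y)|\le1$, and $\log(1+\theta)$ is a $1$-Lipschitz function of $\log\theta$. Assumption 2 now gives the second claim.

(b) and (c). We have $H(y)=\int_0^1\{1-(1-u)^y\}\,du/u$ and $\mathbb E(1-u)^y=e^{-u\theta}$. Moreover

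$$
\int_0^1(1-e^{-u\theta})\,\frac{du}u=\log\theta+\gamma_{\mathrm E}+E_1(\theta),
$$

where $\gamma_{\mathrm E}$ is Euler's constant. The same calculation applies to $L_{jg}(q)$ with $\theta=n_j\lambda^{\mathrm r}_{jg}\,p(q)^\top x^{\mathrm r}_{jg}$. By (4) and Assumption 3,

$$
\mathbb E\ell_i=(\log\gamma_i+\gamma_{\mathrm E})\mathbf 1+a+Wv_i+h(q_i)+\chi_i,\qquad \mathbb E\hat h_j(q)=h(q)+\chi^{\mathrm r}_j(q), \tag{S5}
$$

where each vector $\chi$ satisfies $\|\chi\|_1\le2G\delta_G$. By (a), $\|T\chi\|\le C\delta_G$.

Let $e\in\mathbb R^G$ have mean-zero entries of bounded variance, with $e_g$ a function of the data for gene $g$. Let $x$ have bounded entries and be independent of $e$. Conditioning on $x$ and using the dependency graph gives

$$
\mathbb E\langle x,e\rangle_G^2\le C/G. \tag{S6}
$$

Taking $e=\hat h_1(q)-\mathbb E\hat h_1(q)$, using (S5) and integrating over $q$ proves (b). Next,

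$$
\begin{aligned}
\xi_i&=T(\ell_i-\mathbb E\ell_i)+T\chi_i+(T-T_0)h(q_i),\\
\hat\Psi-\Psi&=T(\hat h_2-\mathbb E\hat h_2)+T\chi_2^{\mathrm r}+(T-T_0)h.
\end{aligned}
$$

The middle terms are uniformly $O(\delta_G)$. The first terms have mean square $O(1/G)$ by (S6), because $T$ depends only on the first reference individual. The last terms are covered by (b).

In the second line, the same bounds hold for the $q$-derivatives of the first and last terms. The Sobolev inequality $\sup_Q\|f\|^2\le C\sum_{|\beta|\le d}\int_Q\|\partial^\beta f\|^2$ gives the uniform statement. ∎

*Proof of the theorem.* Let

$$
\eta^2=\frac1N\sum_i\|\xi_i\|^2+\sup_q\|\hat\Psi(q)-\Psi(q)\|^2,
$$

so that $\mathbb E\eta^2\le C/G$. At the true $q_i$ and $\mathcal A=Ta+\operatorname{col}(TW)$, criterion (5) is at most $2\eta^2$. The residuals $\hat\xi_i=Y_i-\hat\Psi(\hat q_i)-\hat u_i$ therefore satisfy $N^{-1}\sum_i\|\hat\xi_i\|^2\le2\eta^2$.

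Put $\Delta_i=\hat\xi_i-\xi_i+(\hat\Psi-\Psi)(\hat q_i)$. Comparing the two expressions for $Y_i$ gives

$$
\Psi(q_i)-\Psi(\hat q_i)=\hat u_i-u_i+\Delta_i,\qquad \frac1N\sum_i\|\Delta_i\|^2\le9\eta^2. \tag{S7}
$$

All the vectors $\hat u_i-u_i$ lie in one subspace of dimension at most $2r+1$.

Consider the individuals with $|\hat q_i-q_i|>t/\sqrt G$. There are none unless $t\le C\sqrt G$, so we may assume that $1/G\le Ct^{-1/2}$. By Markov's inequality, the expected fraction of the cohort with $\|\Delta_i\|>\sqrt{t/G}$ is at most $C/t$. By (S7), the remaining individuals under consideration form a $(2r+1,t^{-1/2})$-masked set.

Lemma S3 and the Lipschitz continuity of $p(\cdot)$ now give the bound on $\operatorname{Miss}$. For the second bound, use

$$
\operatorname{Err}(\hat p)\le t/\sqrt G+\sqrt2\operatorname{Miss}(\hat p,t)
$$

with $t=G^{1/4}$, and decrease $c$. ∎

## S4. Proof of Theorem 3

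It suffices to obtain each of the two terms separately.

For the term $r/N$, let the $l$-th column of $W$ be $-h(q_l)$. Let $v_i$ be the $i$-th coordinate vector for $i\le r$, and zero otherwise. The data are then independent of $q_1,\dots,q_r$. Each of these $r$ individuals has error larger than a constant with probability at least $1/2$.

For the other term, put $m=\lfloor r^{1/d}\rfloor\ge r^{1/d}/2$ and $\rho_0=\min(1/2,1-1/b)$. For $\rho\le\rho_0$ let $Q_\rho=\{q:\|q-\mathbf 1\|_\infty\le\rho\}\subset Q$. Because the expression matrix is non-random,

$$
h_g(q)=\log\{1+\tilde x_{g,1:d}^\top(q-\mathbf 1)\}-\log\{1+\mathbf 1^\top(q-\mathbf 1)/K\}.
$$

Both linear forms have non-negative coefficients summing to at most one.

Expand $h_g$ in powers of $q-\mathbf 1$. Let $P_g$ collect the terms of degree at most $m$ that contain the first coordinate. There are at most $m^d\le r$ such monomials. Let $v_i$ list these monomials at $q_i$, multiplied by $1\{q_i\in Q_\rho\}$, and let $-w_g$ list their coefficients. Then $|w_g^\top v_i|\le2$. For $q_i\in Q_\rho$, the mean of $\log\theta_{ig}$ is a known constant plus $(h_g-P_g)(q_i)$. On $Q_\rho$,

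$$
|\partial_1(h_g-P_g)|\le2\sum_{l>m}\rho^{l-1}\le4\rho^m.
$$

Take two values of $q_i$ in $Q_\rho$ that differ only in the first coordinate, by $\Delta\le\rho$. The data of the other individuals and of the reference are independent of $q_i$. By the data processing inequality, the Kullback–Leibler divergence between the two conditional laws of the data is at most $8G\rho^{2m}\Delta^2$. The two compositions are at least $3c_2\Delta$ apart, for a constant $c_2>0$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Integrate this over such pairs, whose first points fill a set of volume at least $\rho^d$. We get

$$
\mathbb P(|\check p_i-p_i|>c_2\Delta)\ge c\rho^d\exp(-8G\rho^{2m}\Delta^2).
$$

For $\operatorname{Miss}$, take $\rho=\rho_0t^{-1/m}$ and $\Delta=t/(c_2\sqrt G)$. Then $\Delta\le\rho$ when $t\le cG^{1/4}$, the exponent is bounded, and the probability is at least $ct^{-d/m}$.

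For $\operatorname{Err}$, take $\rho=\Delta=\rho_0G^{-1/(2m)}$. The mean error is then at least $c\rho^{d+1}\ge cG^{-K/(2m)}$. ∎

## S5. Proofs of Theorems 4 and 5

In this section constants may also depend on $r$ and $c_1$, and on the cohort when it is fixed.

**Lemma S6.** *Under the conditions of Theorem 4 or of Theorem 5(ii), the coordinates on $\hat{\mathcal A}$ can be chosen so that $\|\hat A-TW\|+\|TW-A\|=O_p(G^{-1/2})$ and, with probability tending to one,*

$$
|\hat q_i-q_i|+|\hat v_i-v_i|\le C\|\Delta_i\|+O_p(G^{-1/2})\quad\text{uniformly in }i.
$$

*Proof.* Outside a set of at most $\max(4r+2,c_1N)$ individuals, $|\hat q_i-q_i|+\|\Delta_i\|$ is uniformly $O_p(G^{-1/2})$. For fixed $N$ this follows from (S7) and Lemma S4 with $s=2r+1$. For growing $N$ it follows from Theorem 2, (S7) and Markov's inequality. By (S7), these individuals also have $\hat u_i-u_i=O_p(G^{-1/2})$.

Choose $r+1$ of them as in Assumption 6(b). Let $v\mapsto\hat u_0+\hat Av$ be the affine map that sends their $v_i$ to their $\hat u_i$. Then $\hat u_0-Ta$ and $\hat A-TW$ are $O_p(G^{-1/2})$. So is $TW-A$, by Lemma S5(b).

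With probability tending to one, $\hat A$ therefore has rank $r$, and $\hat{\mathcal A}=\hat u_0+\operatorname{col}\hat A$. Also $\|\hat\Pi-\Pi\|=O_p(G^{-1/2})$. Equation (S7) becomes

$$
\Psi(q_i)-\Psi(\hat q_i)=\hat A(\hat v_i-v_i)+\Delta_i+O_p(G^{-1/2}),
$$

uniformly in $i$. Apply $\hat\Pi$, and use the boundedness of $\Psi$ and Assumption 6(c), to bound $|\hat q_i-q_i|$. The same display then bounds $|\hat v_i-v_i|$. ∎

*Proof of Theorem 4.* By Lemma S6, $\hat q_i-q_i$, $\hat v_i-v_i$ and $\hat R-R$ are $O_p(G^{-1/2})$. Lemma S5 and the first inequality in (S1), applied to inner products of $\hat\Psi-\Psi$ with unit vectors, give $\hat J_i-J_i=o_p(1)$. Hence $\hat\Omega-\Omega=o_p(1)$.

*Step 1: $\Omega$ is uniformly positive definite.* For $x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$, put

$$
\tau^2=x^\top\Omega x=\min_L\sum_i\|\Pi J_ix_i-L\tilde v_i\|^2,
$$

where the minimum is over linear maps $L:\mathbb R^{r+1}\to\mathbb H$. For the minimizer, each $J_ix_i$ is within $\tau$ of $\operatorname{col}(A,L)$, which has dimension at most $2r+1$.

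The individuals with $|x_i|>\tau/\tau_0$ form a $(2r+1,\tau_0)$-masked set, as one sees by taking $q_i'=q_i+\epsilon x_i$ with $\epsilon$ small. By Lemma S4 there are at most $4r+2$ of them. All others have $\|L\tilde v_i\|\le C\tau$, so $\|L\|\le C\tau$ by Assumption 6(b). Thus $\|\Pi J_ix_i\|\le C\tau$ for every $i$, and Assumption 6(c) gives $|x|\le C\tau$.

*Step 2: linearization.* With probability tending to one, each $\hat q_i$ is interior. Optimality of (5) in $\hat v_i$, in $(\hat u_0,\hat A)$ and in $\hat q_i$ gives, respectively,

$$
\hat\Pi\hat\xi_i=\hat\xi_i,\qquad \sum_l\hat R_{il}\hat\xi_l=\hat\xi_i,\qquad \hat J_i^*\hat\xi_i=0.
$$

Since $\sum_l\hat R_{il}\hat u_l=0$, it follows that

$$
\sum_l\hat R_{il}\hat J_i^*\hat\Pi\{Y_l-\hat\Psi(\hat q_l)\}=0.
$$

By (S5) and Taylor expansion,

$$
Y_l-\hat\Psi(\hat q_l)=u_l+Te_l-\hat J_l(\hat q_l-q_l)+o_p(G^{-1/2}).
$$

The factors contribute only

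$$
\sum_l\hat R_{il}\hat\Pi u_l=\hat\Pi(TW-\hat A)\sum_l\hat R_{il}(v_l-\hat v_l)=O_p(1/G).
$$

Also $Te_l=G^{-1}\sum_g(\hat h_{1g}-\mathbb E\bar h_1)e_{lg}+O_p(1/G)$, and this is $O_p(G^{-1/2})$. Therefore

$$
\sqrt G\,\hat\Omega\,(\hat q_i-q_i)_{i\le N}=G^{-1/2}\sum_g\phi_g+o_p(1).
$$

*Step 3: normal limit.* Each $\phi_g$ is a function of the data for gene $g$ and has bounded fourth moment. It has mean zero because $\hat h_1$ is independent of the $e_l$.

Theorem 2.7 of Chen and Shao (2004) applies to a unit-variance sum of $G$ centered variables with a dependency graph of bounded degree. It bounds the Kolmogorov distance from $N(0,1)$ by $CG$ times the largest third absolute moment. For each unit linear combination of $(G\Sigma)^{-1/2}\sum_g\phi_g$, this bound is $O(G^{-1/2})$. The Cramér–Wold theorem gives the standard normal limit.

*Step 4: variance estimation.* Expand $\sum_l\hat R_{il}\hat e_{lg}$ using (S5). Centering over genes removes $\log\gamma_l+\gamma_{\mathrm E}$, and $\hat R\mathbf 1=0$ removes $a_g$. The factor term and the effect of replacing $q_l$ by $\hat q_l$ are uniformly $O_p(G^{-1/2})$, as is the gene average of $e_l$. Each bias vector satisfies $\|\chi\|_2^2\le\|\chi\|_1^2=o(G)$. Hence

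$$
G^{-1}\sum_g|\hat\phi_g-\phi_g|^2=o_p(1).
$$

By the Cauchy–Schwarz inequality and the bounded degree, $\hat\Sigma$ differs by $o_p(1)$ from $G^{-1}\sum_{g\sim g'}\phi_g\phi_{g'}^\top$. The latter has mean $\Sigma$, and its entries have variance $O(1/G)$. The eigenvalues of $\Omega$ and $\Sigma$ are bounded above and away from zero. Slutsky's theorem and the delta method complete the proof. ∎

*Proof of Theorem 5.* The conditions on $f_i$ give

$$
\|\hat\Gamma-\Gamma_N\|\le \frac CN\sum_i|\hat p_i-p_i|.
$$

In case (i) the right side is $o_p(N^{-1/2})$ by Theorem 2. In case (ii) it is $O_p(G^{-1/2})=o_p(N^{-1/2})$ by Lemma S6 and (S7). The residuals of the two regressions are bounded, and their mean absolute difference is $o_p(1)$. The two sandwich estimates therefore differ by $o_p(1)$. ∎
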